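# A Short Proof of the Error Bound for Locally Private Heavy Hitter Detection with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Budget-Division Randomization (BDR), due to Li et al., tracks the Top-$k$ items of a data stream with $k$ counters under local differential privacy. Its main guarantee bounds the underestimation of a frequency by a radius that does not depend on the domain size. The published proof combines an imported lemma on the *HeavyGuardian* data structure with three binomial tail bounds.

We replace that proof by one telescoping sum and one martingale. The theorem cannot be proved exactly as printed: we show that it is false, even for an item that never leaves the data structure. We prove it, with all constants unchanged, under a weaker form of the premise behind the imported lemma. We then remove that premise in two settings: for items with a large enough warm-up count, and for published items once the stream is long enough. In both settings the linear error term disappears. No lemma of Li et al. or of the *HeavyGuardian* paper is used.

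## 1 Introduction

Finding the most frequent items of a stream is a basic task in data analysis. When the stream comes from many users, the server may be unable to store a counter for every item, and the users may be unwilling to reveal their items.

For memory, *HeavyGuardian* [2] keeps a few counters and lets unrecorded items wear down the smallest one. For privacy, randomized response [6, 7] lets each user perturb an item before sending it. Li et al. [1] combine the two in the HG-LDP framework. Their main accuracy result is the error bound for BDR [1, Theorem 4.2].

The only earlier proof that we know is the original one. It imports a tail bound for the decay loss from [2], splits the noisy count into three binomial variables, and bounds each of them. It then multiplies the success probabilities for noise and for decay. This route meets two difficulties.

*Challenge (1): Dependent Reports.* BDR randomizes each item according to the current table, and the table depends on earlier reports. The three parts of the noisy count therefore need not be binomial, and noise and decay need not be independent.

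*Challenge (2): An Unstated Premise.* The imported lemma rests on a model of how often an item has the weakest counter. As [1] points out, it also leaves out the counts lost before the item is recorded. Neither restriction appears in the theorem.

**Contribution.** We compare each change of a counter with its conditional mean, which settles the first difficulty. For the second, we use the fact that privacy noise pushes every recorded counter upward.

- We give a short, self-contained proof of the printed inequality under an explicit premise, weaker than the one behind the imported lemma (Theorem 3.2).
- We show that some added condition is unavoidable, even with the recommended decay base $b=1.08$ (Proposition 3.3).
- We prove sharper bounds with no assumption on the contents or order of the stream (Theorems 4.2 and 4.4). The second also accounts for the loss before an item is recorded.

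## 2 Preliminaries

### 2.1 Problem Statement

Fix a stream $x_1,\dots,x_t$ over a domain of size $d>k$. Let $v=v_i$ be its $i$-th most frequent item and $f_i$ the frequency of $v$. We want to bound $f_i-\tilde f_i$ from above, where $\tilde f_i$ is the server's estimate. Logarithms without a base are natural.

### 2.2 Space-Saving Data Structure

After timestamp $s$, the table records a set $H_s$ of $k$ items with positive integer counts $C_s(u)$. We put $C_s(u)=0$ for $u\notin H_s$. As in [1], a warm-up stage fills the initial table, which we treat as fixed.

A report of a recorded item adds $1$ to its count. Any other report selects an item of least count $c$ and subtracts $1$ from it with probability $b^{-c}$, where $b>1$. We call this subtraction a *decay*. An item whose count reaches $0$ is replaced by the reported item, with count $1$. The items of $H_t$ are *published*.

### 2.3 LDP Mechanism

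For privacy budgets $\epsilon_1,\epsilon_2>0$, let

$$p_1=\frac{e^{\epsilon_1}}{e^{\epsilon_1}+1},\quad q_1=1-p_1,\quad p_2=\frac{e^{\epsilon_2}}{e^{\epsilon_2}+k-1},\quad q_2=\frac{1}{e^{\epsilon_2}+k-1}.$$

BDR first flags $x_s$ as hot (in $H_{s-1}$) or cold, truthfully with probability $p_1$. After a hot flag it reports a member of $H_{s-1}$. If $x_s$ is recorded, this member is $x_s$ with probability $p_2$ and each other member with probability $q_2$. Otherwise it is uniform. After a cold flag it reports a randomized unrecorded item if the least count is $1$, and the symbol $\bot$ otherwise. The mechanism satisfies $(\epsilon_1+\epsilon_2)$-local differential privacy (LDP) [1, Theorem 4.1]; our subject is its accuracy.

Given the past, the report $r_s$ therefore equals a given $u\in H_{s-1}$ with probability

$$\begin{cases}p_1p_2 & \text{if } x_s=u,\\ p_1q_2 & \text{if } x_s\in H_{s-1}\setminus\{u\},\\ q_1/k & \text{if } x_s\notin H_{s-1}.\end{cases}\tag{1}$$

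Let $N_h$ be the number of $s\le t$ with $x_s\in H_{s-1}$. As in the analysis of [1], the estimator uses the exact value of $N_h$:

$$\tilde f_i=\frac{C_t(v)-N_hp_1q_2-(t-N_h)q_1/k}{g},\qquad g=p_1(p_2-q_2).$$

We write $\Delta=g(f_i-\tilde f_i)$ for the scaled error.

### 2.4 Concentration

Besides Markov's inequality, we use only the Hoeffding–Azuma inequality [8, 9], in the following form [10]. Suppose that, given the past, each $Y_s$ has mean zero and lies in an interval of length $1$. Then $\Pr[\sum_{s\le t}Y_s>\tau]\le e^{-2\tau^2/t}$ for all $\tau>0$.

## 3 The Error Bound for BDR

### 3.1 Overview

For $\alpha,\beta\in(0,1)$, set

$$P_{weak}=\frac{(i-1)!\,(d-k)!}{(d-1)!\,(i-k)!},\qquad E(V)=\sum_{j>i}f_j,\qquad y=\frac{P_{weak}E(V)}{b-1},$$

$$a=3\sqrt{\frac{t\log(3/\beta)}{2}},\qquad \delta=\frac{1-\sqrt{1-4y}}{2\alpha}.$$

We read $P_{weak}$ as $0$ for $i<k$, and assume $y\le1/4$ whenever $\delta$ appears. Theorem 4.2 of [1] asserts that

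$$\Pr\left[f_i-\tilde f_i\le(a+\alpha t)\,\frac{(e^{\epsilon_1}+1)(e^{\epsilon_2}+k-1)}{e^{\epsilon_1}(e^{\epsilon_2}-1)}\right]\ge(1-\beta)(1-\delta).\tag{2}$$

The fraction equals $1/g$, so the event in (2) is $\Delta\le a+\alpha t$.

Call timestamp $s$ *lost* if $v\notin H_{s-1}$ or $v$ decays at $s$. Let $L$ be the number of lost timestamps up to $t$. All our upper bounds follow from one lemma.

**Lemma 3.1.** *For every stream and every $\tau>0$, we have $\Pr[\Delta>\tau+L]\le e^{-2\tau^2/t}$.*

*Proof.* Define

$$\mu_s=g\,\mathbf 1[x_s=v]+p_1q_2\,\mathbf 1[x_s\in H_{s-1}]+\frac{q_1}{k}\,\mathbf 1[x_s\notin H_{s-1}].$$

Then $\mu_s\le p_1p_2+q_1\le1$ and $\Delta=\sum_s\mu_s-C_t(v)$. By (1), $\mu_s$ is the conditional probability that $r_s=v$ whenever $v\in H_{s-1}$. Hence

$$Y_s=\mathbf 1[v\in H_{s-1}]\,\big(\mu_s-\mathbf 1[r_s=v]\big)$$

satisfies the conditions of Section 2.4. Moreover,

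$$\mu_s-\big(C_s(v)-C_{s-1}(v)\big)\le Y_s+\mathbf 1[s\text{ is lost}].$$

If $v\in H_{s-1}$, this is the update rule. Otherwise the left side is at most $1$ and the right side equals $1$. Summing over $s$ and using $C_0(v)\ge0$ gives $\Delta\le\sum_sY_s+L$. Now apply Hoeffding–Azuma. ∎

### 3.2 The Printed Inequality

**Theorem 3.2.** *If $\mathbb E[L]\le y\cdot\max\{2,t/2\}$, then (2) holds.*

*Proof.* If $t\le4$, then $\Delta\le t\le a$. If $\delta\ge1$, there is nothing to prove. Otherwise, note that $\delta\ge y/\alpha$, because $\sqrt{1-4y}\le1-2y$. Lemma 3.1 and Markov's inequality give

$$\Pr[\Delta>a+\alpha t]\le\Big(\frac\beta3\Big)^9+\frac{y}{2\alpha}\le\frac{\beta+\delta}{2}\le\max\{\beta,\delta\}\le1-(1-\beta)(1-\delta).\qquad∎$$

**The Premise.** The imported bound [1, Lemma 3.1] is Markov's inequality for a modelled mean number of decays. For an item reported $f\ge1$ times, that mean is

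$$\frac{f-\sqrt{f^2-4y}}{2}=\frac{2y}{f+\sqrt{f^2-4y}}\le2y.$$

The model disregards the time an item spends unrecorded, so there $L$ is the number of decays and $\mathbb E[L]\le2y$. Theorem 3.2 covers this case, and for $t\ge4$ it allows a mean $t/4$ times larger.

The premise also holds when $P_{weak}$ has its intended meaning. Suppose it bounds the time-averaged probability that $v$ is weakest or unrecorded. Then $\mathbb E[L]\le tP_{weak}\le ty/2$ as soon as $E(V)\ge2(b-1)$.

**Problems with the Unconditional Statement.** The premise cannot simply be deleted, even if errors count only when $v$ is recorded throughout.

**Proposition 3.3.** *Let $k=2$, $d\ge3$, $b=1.08$, $\epsilon_1=\epsilon_2=10$ and $\alpha=0.005$. There are an initial table, a stream with $i=k$ and $\delta=0$, and a $\beta\in(0,1)$ such that*

$$\Pr[\,v\in H_s\text{ for all }s\le t,\ \text{and }\Delta>a+\alpha t\,]>\beta.$$

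The example is a periodic stream that keeps the count of $v$ small, with $\beta$ exponentially small in $t$. The proof is in Appendix A.

## 4 Error Bounds for Arbitrary Streams

We now bound $L$ from the algorithm itself. By (1), at every timestamp each recorded item is reported with conditional probability at least

$$\rho=\min\{p_1q_2,\ q_1/k\}>0,$$

whatever the true item is. Put

$$\lambda=1-\rho(1-1/b)<1,\qquad a_0=\sqrt{t\log(2/\beta)/2}\le a/3.$$

Lemma 3.1 gives

$$\Pr[\Delta>a_0+L]\le\beta/2.\tag{3}$$

In this section we extend the stream arbitrarily beyond timestamp $t$.

### 4.1 Warm Items

**Lemma 4.1.** *Start from any table, and let $U$ be a set of recorded items with counts at least $c$. Let $G$ be the first timestamp at which an item of $U$ decays, with $G=\infty$ if there is none. Then $\Pr[G=s+1]\le|U|\,b^{-c}\lambda^s$ for all $s\ge0$. In particular,*

$$\Pr[G<\infty]\le\frac{|U|\,b^{-c}}{1-\lambda}.$$

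*Proof.* For $u\in U$, let $Z_s(u)=b^{-C_s(u)}\mathbf 1[G>s]$. This quantity never increases. While $G>s$, the item $u$ is recorded, so the next report divides $Z_s(u)$ by $b$ with conditional probability at least $\rho$. Thus $\mathbb E[Z_s(u)]\le b^{-c}\lambda^s$. Given the first $s$ steps, the probability that $G=s+1$ is at most $\sum_{u\in U}Z_s(u)$. ∎

**Theorem 4.2.** *If $C_0(v)\ge\log_b\frac{2}{\beta(1-\lambda)}$, then $\Pr[\Delta\le a_0]\ge1-\beta$ for every stream and every $t$. In particular, (2) holds for every $\alpha$.*

*Proof.* Lemma 4.1 with $U=\{v\}$ gives $\Pr[L>0]\le\beta/2$. Combine this with (3). ∎

### 4.2 Long Streams

Let $T$ be the last timestamp up to $t$ at which any item decays, with $T=0$ if there is none.

**Lemma 4.3.** *There are $\theta>0$ and $z>1$, depending only on $k,b,\epsilon_1,\epsilon_2$, such that the following holds for every initial table and stream. With probability at least $\theta$ no decay ever occurs, and $\Pr[T>m]\le(2/\theta)z^{-m}$ for all $m\ge0$.*

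*Proof.* Choose an integer $n\ge1$ with $kb^{-n}/(1-\lambda)\le1/2$. With probability at least $\rho^{kn}$, the first $kn$ reports name each recorded item $n$ times in a prescribed order. These reports cause no decay and leave all counts above $n$. By Lemma 4.1, no later decay occurs with conditional probability at least $1/2$. This proves the first claim with $\theta=\rho^{kn}/2$.

Let $G$ be the time of the first decay. For $1<z<1/\lambda$, Lemma 4.1 gives

$$\mathbb E[z^G;\,G<\infty]\le1-\theta+k\sum_{s\ge0}(z^{s+1}-1)\lambda^s.$$

The sum tends to $0$ as $z\downarrow1$. Fix $z$ so that the right side is at most $1-\theta/2$. This bound holds for every table and stream, so it applies afresh after each decay. The time $T_j$ of the $j$-th decay therefore satisfies $\mathbb E[z^{T_j};\,T_j<\infty]\le(1-\theta/2)^j$. By Markov's inequality,

$$\Pr[T>m]\le\sum_{j\ge1}\Pr[m<T_j<\infty]\le(2/\theta)z^{-m}.\qquad∎$$

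**Theorem 4.4.** *There is a constant $K=K(k,b,\epsilon_1,\epsilon_2)$ such that, for every initial table, stream and item $v$, and every $\beta\in(0,1)$,*

$$\Pr\big[v\text{ is published and }\Delta>a_0+K\log(2/\beta)\big]\le\beta.$$

*In particular, if $t\ge\frac12K^2\log(2/\beta)$, then for every $\alpha$ the probability that $v$ is published with an error exceeding the radius in (2) is at most $\beta$.*

*Proof.* The recorded set does not change between $T$ and $t$, so $v\in H_t$ implies $L\le T$. Take $K=(1+\log_2(2/\theta))/\log z$. Since $\log(2/\beta)\ge\log2$, Lemma 4.3 gives $\Pr[T>K\log(2/\beta)]\le\beta/2$. Combine this with (3). The condition on $t$ says that $K\log(2/\beta)\le2a_0$, and $3a_0\le a$. ∎

## 5 Discussion

### 5.1 System Parameters

**Warm-up Stage.** The condition of Theorem 4.2 can be read off the initial table. For $k=20$, $b=1.08$, $\epsilon_1=1/3$, $\epsilon_2=2/3$ and $\beta=0.01$, a warm-up count of $153$ suffices.

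**Stream Length.** The constant $K$ is independent of $d$ and $t$. Our value for it is enormous at practical parameters, so Theorem 4.4 is an asymptotic guarantee. A condition of the form $t\ge t_0\log(2/\beta)$ is necessary, since the examples of Appendix A have fixed parameters and $t$ proportional to $\log(1/\beta)$.

**Unpublished Items.** The restriction to published items is necessary for every choice of $k,b,\epsilon_1,\epsilon_2$. Let the stream contain $k-1$ initially recorded items $m+1$ times each, and an unrecorded item $v$ exactly $m$ times. Then $i=k$ and $\delta=0$. By Lemma 4.3, with probability at least $\theta$ the item $v$ never enters the table, and then $\Delta\ge gm\ge gt/(2k)$. So (2) fails for $\alpha=g/(4k)$, $\beta=\theta/2$ and large $m$. It also fails if unpublished items are given the estimate $0$.

**The Parameter $N_h$.** A server that uses an approximation $\hat N_h$ changes $\Delta$ by $|\hat N_h-N_h|\,|p_1q_2-q_1/k|$. This amount must then be added to each bound on $\Delta$.

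### 5.2 Extensions

Our upper bounds never use which item replaces an evicted one. They therefore hold unchanged for the scheme CNR of [1], whose heavy part differs from that of BDR only in this choice.

## 6 Related Work

**Exponential Decay.** The decay rule, and the use of Markov's inequality on the number of decays, come from *HeavyGuardian* [2] and *HeavyKeeper* [3]. Ngo and Papatriantafilou [4] analyze a later variant. Markelon, Filić and Shrimpton [5] attack *HeavyKeeper* using the fact that a large counter is almost impossible to displace. Section 4 uses the same effect, with privacy noise supplying the large counters.

**Locally Private Frequency Estimation.** The algorithm, the estimator, inequality (2) and the separation of noise from decay loss are due to Li et al. [1]. Martingale concentration is a standard tool in this area; see, for example, [11, 12].

## 7 Conclusion

The BDR error bound is false without a side condition. Under a weakened form of its implicit premise, it follows from a telescoping sum, Hoeffding–Azuma and Markov's inequality. On arbitrary streams, sharper bounds hold for warm items and, once the stream is long enough, for published items. Finding a practical value of $K$ remains open.

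## Appendix A: Proof of Proposition 3.3

Let $H_0=\{u,v\}$ with $C_0(u)=8$ and $C_0(v)=3$, and let $w$ be a third item. The stream consists of $m$ copies of the block $vw\,vw\,vw\,w$, so $t=7m$. The item $w$ occurs $4m$ times and $v$ occurs $3m$ times. Hence $i=k=2$, $E(V)=0$ and $\delta=0$.

Let $\mathcal A$ be the event that $v$ stays recorded and has a count in $\{1,\dots,6\}$ after every occurrence of $w$. Suppose first that all reports are faithful, meaning that $v$ is reported as $v$ and $w$ is flagged cold. As long as $\mathcal A$ has not failed, the count of $v$ is at most $7$, so $v$ is the weakest item. The transition operators on $\{1,\dots,6\}$ for a single $w$ and for a pair $vw$ are

$$(Wh)(c)=b^{-c}h(c-1)+(1-b^{-c})h(c),$$

$$(Ph)(c)=b^{-c-1}h(c)+(1-b^{-c-1})h(c+1),$$

with $h(0)=h(7)=0$. Each row below is computed from the preceding row and rounded down. Both operators are nonnegative, so the rows are lower bounds.

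| $c$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $h$ | 18 | 66 | 100 | 72 | 26 | 0 |
| $Wh$ | 1.3 | 24.8 | 73.0 | 92.5 | 57.3 | 16.3 |
| $PWh$ | 4.6 | 34.7 | 78.1 | 81.2 | 42.1 | 9.5 |
| $P^2Wh$ | 8.8 | 43.6 | 78.9 | 68.7 | 30.0 | 5.5 |
| $P^3Wh$ | 13.7 | 50.8 | 76.1 | 56.3 | 20.9 | 3.2 |

Thus $P^3Wh\ge0.76\,h$. Since $h\le100=h(3)$, the probability of $\mathcal A$ under faithful reports is at least $((P^3W)^mh)(3)/100\ge0.76^m$.

Along each such path, every report is faithful with conditional probability at least $p_1p_2>0.9999$. Therefore, for BDR itself,

$$\Pr[\mathcal A]\ge(0.76\cdot0.9999^7)^m>0.759^m=:\beta.$$

On $\mathcal A$ we have $\Delta\ge3gm-6\ge2.999\,m-6$, since $g>0.9998$. On the other hand, as $m\to\infty$,

$$\frac{a+\alpha t}{m}\longrightarrow3\sqrt{\tfrac72\log(1/0.759)}+0.035<2.983.$$

So for large $m$, the event $\mathcal A$ implies $\Delta>a+\alpha t$. ∎
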